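# Exact density of states and level statistics for a critical random matrix with independent disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a critical power-law random matrix model in which all the disorder is independent. An even number $N$ of sites are placed independently and uniformly on a ring. They are coupled by the imaginary antisymmetric (class D) hopping $ibg_{jk}/r_{jk}$, with independent standard Gaussians $g_{jk}$ and chord distances $r_{jk}$. We find all disorder-averaged eigenvalue correlation functions at finite $N$. As $N\to\infty$, the density of states (DOS) tends to a Fermi integral, whose virial series we obtain to all orders. At every fixed energy $E\neq0$ the level statistics converge to those of the unitary Moshe-Neuberger-Shapiro model, and every value of its coupling occurs. At energies tending to zero the DOS diverges as $\sqrt{\ln(1/|E|)}$, the statistics become Wigner-Dyson, and the eigenvectors are equidistributed over the ring on the macroscopic scale. Equally spaced sites are not covered.

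---

Random matrices with entries decaying as the inverse distance are a standard model of a disordered system at the Anderson transition [1–4]. In the critical *power law banded random matrix* (PLBRM) ensemble, the sites form a lattice and the entries are independent Gaussians with

$$\langle|H_{jk}|^2\rangle\simeq\frac{b_{\rm PL}^2}{2|j-k|^2},\qquad |j-k|\gg b_{\rm PL}.\tag{1}$$

The level statistics are expected to lie between those of Poisson and Wigner-Dyson, with a level compressibility $0<\chi<1$. Finding an exact solution is one of the open problems listed in Ref. [4].

Intermediate statistics can be computed in the invariant model of Moshe, Neuberger and Shapiro (MNS) [5],

$$P(H)\propto\int dU\,\exp\Big(-{\rm Tr}H^2-\Big(\frac{N}{2\pi b_{\rm MNS}}\Big)^2\|[U,H]\|^2\Big).\tag{2}$$

Here $U$ is Haar unitary and $\|\cdot\|$ is the Hilbert-Schmidt norm. The levels of (2) behave as free fermions at a finite temperature. At the band center, in suitable units, their correlation functions are determinants of the kernel [5,6,8]

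$$\mathcal K_z(s)=\frac1\pi\int_0^\infty\frac{\cos(ps)\,dp}{1+z^{-1}e^{p^2/2}},\qquad z=e^{2\pi b_{\rm MNS}}-1.\tag{3}$$

In the eigenbasis of $U$, the MNS model is a PLBRM whose sites are the eigenphases of $U$ [3]. These sites are not independent. They form an interacting gas, and solvability depends on that particular interaction.

Yevtushenko and Kravtsov [7] compared the two models by a virial expansion in the number of interacting levels. They found different leading corrections to the DOS and traced the difference to the arrangement of sites at short distances. The compressibility of PLBRM was later computed to second order [8]. Rigorous localization-length bounds are available when the bandwidth grows with $N$ [9]. Exact results are known for some related ensembles: the DOS of Dyson's chain [10] and of Lloyd's model [11], and the level statistics of Lax matrices of integrable systems [12], where the hopping is determined by the positions or is not random. We know of no exact solution of a critical model with independent sites and independent random hopping.

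This paper gives such a solution. The starting point is that, for antisymmetric matrices, the interaction between the MNS phases can cancel completely. The normalization factors of the Gaussian entries then reproduce the Jacobian of the circular orthogonal ensemble. The commutator weight is the idea of Ref. [5], and the group integral that appears is of the type evaluated by Mehta and Pandey [13]. We first derive a general formula at finite $N$. We then apply it to the DOS, to the level statistics and to the eigenvectors near zero energy.

*The model.* Let $N=2n$ and $b>0$. Take independent phases $\varphi_1,\dots,\varphi_N$, uniform on $[0,2\pi)$, and standard real Gaussians $g_{jk}$, $j<k$, independent of each other and of the phases. Define

$$H_{jj}=0,\qquad H_{jk}=-H_{kj}=\frac{i\,b\,g_{jk}}{r_{jk}},\qquad r_{jk}=\frac N\pi\Big|\sin\frac{\varphi_j-\varphi_k}2\Big|.\tag{4}$$

This is a system of Majorana modes of unit density, in the symmetry class D [14]. The brackets $\langle\dots\rangle$ denote the average over both the phases and the amplitudes. Put

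$$\gamma=2\sqrt\pi\,b,\qquad z_j=e^{i\varphi_j},\qquad X=\frac{N}{2\pi b}H,$$

so that $X_{jk}=ig_{jk}/|z_j-z_k|$ for $j<k$. The eigenvalues of $X$ are $\pm x_1,\dots,\pm x_n$ with $x_a>0$. Let $R_k^{(N)}$ be the $k$-point correlation function of the $x_a$. The letters $C,c$ denote positive constants independent of $N$.

*The solution at finite $N$.* Let

$$u(p)={\rm erf}(p/2),\qquad u'(p)=e^{-p^2/4}/\sqrt\pi .$$

For a function $\Gamma$ on $[0,1]^2$ define

$$\mathcal T[\Gamma](x,y)=\frac2\pi\int_0^\infty\!dp\,\cos(px)\int_0^\infty\!dq\;\Gamma\big(u(p),u(q)\big)\,u'(q)\cos(qy).\tag{5}$$

Writing $u_<=\min(u,v)$ and $u_>=\max(u,v)$, set

$$L=\mathcal T[1-u_>],\qquad K_\kappa=\mathcal T[\Gamma_\kappa],\qquad \Gamma_\kappa(u,v)=\frac{\kappa\cosh(\kappa u_<)\sinh(\kappa(1-u_>))}{\cosh\kappa}.\tag{6}$$

**Theorem 1.** *For every $N=2n$, the symmetric joint density of $x_1,\dots,x_n$ is*

$$\mathcal P_N(x)=\frac{N!}{n!}\det[L(x_a,x_c)]_{a,c\le n}.\tag{7}$$

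*For every $k\geq1$ and every complex $\kappa$ with $\cosh\kappa\ne0$,*

$$\sum_{N\ {\rm even}}\frac{\kappa^N}{N!}R^{(N)}_k(x_1,\dots,x_k)=\cosh\kappa\;\det[K_\kappa(x_a,x_c)]_{a,c\le k},\tag{8}$$

*and the left side is an entire function of $\kappa$.*

Thus the spectrum is exactly determinantal when $N$ is a Poisson variable conditioned to be even.

*Proof.* We use three classical facts [15].

(i) If $O$ is Haar orthogonal and the phases independently have density proportional to $\prod_{j<k}|z_j-z_k|$, then $O\,{\rm diag}(z_j)\,O^T$ is distributed as $VV^T$ with $V$ Haar unitary.

(ii) Lebesgue measure on imaginary antisymmetric $2n\times2n$ matrices gives their positive eigenvalues the weight $J(x)=\prod_{a<c}(x_a^2-x_c^2)^2$.

(iii) For Hermitian $Y,B$ with eigenvalues $y_j,m_j$, the Harish-Chandra-Itzykson-Zuber formula reads

$$\int dV\,e^{-\|V^\dagger YV-B\|^2}={\rm const}\cdot\frac{\det[e^{-(y_j-m_k)^2}]}{\Delta(y)\Delta(m)},$$

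where $\Delta$ is the Vandermonde determinant.

Let $Z={\rm diag}(z_j)$. The joint density of the phases and the entries of $X$ is proportional to

$$\prod_{j<k}|z_j-z_k|\;\exp\big(-\tfrac14\|[Z,X]\|^2\big).$$

Take an independent Haar orthogonal $O$, and put $U=OZO^T$ and $Y=OXO^T$. By (i) we may write $U=VV^T$, where $(V,Y)$ has density proportional to $\exp(-\frac14\|[VV^T,Y]\|^2)$ with respect to Haar times Lebesgue measure.

For $M=V^\dagger YV$, the relation $Y^T=-Y$ gives $V^\dagger[VV^T,Y]\bar V=-M-M^T$. The density is therefore proportional to

$$e^{-S(Y,V)},\qquad S(Y,V)=\|{\rm Re}(V^\dagger YV)\|^2,\tag{9}$$

with the real part taken entrywise. Define $\mathcal Z(Y)=\int dV\,e^{-S(Y,V)}$ for every Hermitian $Y$. This is an even function that depends only on the spectrum. Writing $\mathcal Z(x)$ for its value at the spectrum $\{\pm x_a\}$, we have by (ii)

$$\mathcal P_N(x)\propto J(x)\,\mathcal Z(x).\tag{10}$$

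Next, $e^{-\|{\rm Re}M\|^2}\propto\int dB\,e^{-\|M-B\|^2}$, where $B$ runs over imaginary antisymmetric matrices. Let $\pm\mu_a$ be the eigenvalues of $B$, and apply (iii). The Vandermonde determinant of $\{\pm x_a\}$ is a constant multiple of $J(x)\prod x_a$. The $2n\times2n$ determinant factorizes as $\det[k_+(x_a,\mu_c)]\det[k_-(x_a,\mu_c)]$, where

$$k_\pm(x,\mu)=e^{-(x-\mu)^2}\pm e^{-(x+\mu)^2}.$$

Both $J(x)$ and $J(\mu)$ cancel, and Andréief's identity gives

$$\mathcal P_N(x)\propto\det\Big[\frac1{x_a}\int_0^\infty k_-(x_a,\mu)\,k_+(x_c,\mu)\,\frac{d\mu}\mu\Big].$$

Since $e^{-x^2}=\int_0^\infty\cos(qx)\,du(q)$, we have

$$k_+(y,\mu)=2\int_0^\infty\!\cos(qy)\cos(q\mu)\,du(q),\qquad k_-(x,\mu)=2\int_0^\infty\!\sin(sx)\sin(s\mu)\,du(s).$$

The integral $\int_0^\infty\sin(s\mu)\cos(q\mu)\,d\mu/\mu$ converges boundedly to $\frac\pi2\mathbf 1_{s>q}$ for $s\ne q$. Substituting $\sin(sx)/x=\int_0^s\cos(px)\,dp$ and integrating over $s>\max(p,q)$, we find that the matrix element equals $\pi^2L(x_a,x_c)$.

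The function $1-u_>$ is the Green function of $-d^2/du^2$ with a Neumann condition at $0$ and a Dirichlet condition at $1$. Likewise $\Gamma_\kappa=\kappa^2(\kappa^2-d^2/du^2)^{-1}$. Put

$$\lambda_l=[\pi(l+\tfrac12)]^{-2},\qquad e_l(u)=\sqrt2\cos\big(\pi(l+\tfrac12)u\big),\qquad l\ge0.$$

Let $F_l$ and $G_l$ be the unitary cosine transforms of $e_l(u(p))$ and $u'(p)e_l(u(p))$. Then

$$L(x,y)=\sum_l\lambda_lF_l(x)G_l(y),\qquad K_\kappa(x,y)=\sum_l\frac{\kappa^2\lambda_l}{1+\kappa^2\lambda_l}F_l(x)G_l(y).$$

We have $|e_l(u)|\le C\min\{1,(l+1)(1-u)\}$. So the supremum and $L^2$ norms of $F_l$ and $G_l$ are $O(\sqrt{\ln(l+2)})$, and all the sums below converge absolutely. Plancherel's theorem gives $\int_0^\infty F_lG_m=\delta_{lm}$.

For a finite index set $I$, put $\lambda_I=\prod_{l\in I}\lambda_l$ and $d_I=\det[F_l(x_a)]\det[G_l(x_a)]$, with $l\in I$ and $a\le|I|$. The Cauchy-Binet formula and biorthogonality give

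$$\det[L(x_a,x_c)]=\sum_{|I|=n}\lambda_Id_I,\qquad \frac1{(n-k)!}\int d_I\,dx_{k+1}\cdots dx_n=\sum_{I'\subset I,\ |I'|=k}d_{I'}.$$

Since $\prod_l(1+\kappa^2\lambda_l)=\cosh\kappa$, we have $\sum_{|I|=n}\lambda_I=1/N!$. The case $k=0$ now fixes the constant in (7). For $k\ge1$, the left side of (8) equals

$$\sum_{|I'|=k}\kappa^{2k}\lambda_{I'}\,d_{I'}\prod_{l\notin I'}(1+\kappa^2\lambda_l).$$

This is entire, and by Cauchy-Binet it equals the right side of (8). ∎

*Large matrices.* Let $\varrho$ be the multiple of $\pi$ nearest to $N$, and let $\kappa=\varrho e^{i\vartheta}$ with $|\vartheta|\le\pi/2$. Call $\kappa$ *central* if $|\vartheta|\le N^{-1/3}$. Write $r_\kappa(p,y)$ for the inner integral in (5) with $\Gamma=\Gamma_\kappa$, so that

$$K_\kappa(x,y)=\frac2\pi\int_0^\infty\cos(px)\,r_\kappa(p,y)\,dp .$$

**Lemma.** *Let $N$ be large.*

*(a) We have $|K_\kappa|\le CN^2$. For central $\kappa$,*

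$$|r_\kappa(p,y)|\le C\min\Big\{1,\frac{Nu'(p)}{1+y}\Big\}.\tag{11}$$

*(b) Consider any sequence with $N\to\infty$ and $\kappa$ central, along which $Nu(p)\to\infty$, $N(1-u(p))\to\infty$ and $y/(Nu'(p))\to\tau<\infty$. Then*

$$r_\kappa(p,y)-\frac{\cos(py)}{1+\tau^2}\to0.\tag{12}$$

*Proof.* We have

$$\Gamma_\kappa(u,v)=\frac\kappa2\,e^{-\kappa|u-v|}\,\frac{(1+e^{-2\kappa u_<})(1-e^{-2\kappa(1-u_>)})}{1+e^{-2\kappa}}.\tag{13}$$

The denominator is bounded away from zero. This is clear if ${\rm Re}\,\kappa\ge1$, and otherwise ${\rm Im}\,\kappa$ is within $O(1/N)$ of a multiple of $\pi$. Hence

$$|\Gamma_\kappa(u,v)|\le CN\,m(u)\,e^{-|u-v|\,{\rm Re}\,\kappa},\qquad m(u)=\min\{1,N(1-u)\}.$$

Integrating gives $|K_\kappa|\le CN^2$.

Now let $\kappa$ be central, so that ${\rm Re}\,\kappa\ge N/2$, and write $u=u(p)$. Then $|r_\kappa|\le Cm(u)$. Since $1-u(p)\le Cu'(p)$, this gives $|r_\kappa|\le C\min\{1,Nu'(p)\}$. To prove (11), it remains to show $|r_\kappa|\le CNu'(p)/y$.

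Define $\omega$ by $\omega(u(q))=u'(q)$. Then $\omega'(u(q))=-q/2$, so $\omega$ is decreasing and concave, with $\omega(1)=0$. Consequently

$$\frac{\omega(v)}{\omega(u)}\ \text{ lies between }\ 1\ \text{ and }\ \frac{1-v}{1-u},\qquad\quad |\omega'(v)|\le\frac{\omega(u)}{1-u}\quad(v\le u).\tag{14}$$

An integration by parts in $q$ gives

$$y\,|r_\kappa|\le\int_0^1\big(|\partial_v\Gamma_\kappa|\,\omega+|\Gamma_\kappa|\,|\omega'|\big)\,dv.$$

For $v>u$, we have $|\partial_v\Gamma_\kappa|\le CN^2e^{-N|u-v|/2}$, $\omega(v)\le\omega(u)$ and $\int_u^1|\omega'|=\omega(u)$. This range contributes at most $CN\omega(u)$.

For $v<u$, the bound on $\partial_v\Gamma_\kappa$ has the additional factor $m(u)$. By (14),

$$m(u)\,\omega(v)\le\omega(u)(1+N|u-v|),\qquad m(u)\,|\omega'(v)|\le N\omega(u).$$

This range also contributes at most $CN\omega(u)$, which proves (a).

For (b), substitute $u(q)=u+s/N$. By (13), $N^{-1}\Gamma_\kappa(u,u+s/N)$ tends to $e^{-|s|}/2$ and is bounded by $Ce^{-|s|/2}$. By (14), for fixed $s$,

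$$y(q-p)=y\int_u^{u+s/N}\frac{dv}{\omega(v)}\to\tau s .$$

Dominated convergence and $\int\frac12e^{-|s|\pm i\tau s}ds=(1+\tau^2)^{-1}$ give (12). ∎

We return to fixed $N$ by applying Cauchy's formula to the even function (8):

$$R_k^{(N)}=\int_{-\pi/2}^{\pi/2}\det[K_\kappa(x_a,x_c)]\;\mathfrak m_N(\vartheta)\,d\vartheta,\qquad \mathfrak m_N=\frac{N!}\pi\,\kappa^{-N}\cosh\kappa .\tag{15}$$

The weight $\mathfrak m_N$ has integral one. Stirling's formula gives $|\mathfrak m_N|\le C\sqrt N e^{-cN\vartheta^2}$. By part (a) of the Lemma, non-central $\kappa$ contribute $O(e^{-N^{1/4}})$ to (15).

This has two consequences. First, if a rescaled $K_\kappa$ converges locally uniformly, and uniformly in central $\kappa$, then the rescaled correlation functions converge locally uniformly to the determinants of the limit kernel. Second, (11) gives $|K_\kappa(x,y)|\le C(1+p_F(y))$ for central $\kappa$, and therefore

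$$R_k^{(N)}\le C_k\prod_{a\le k}\big(1+p_F(x_a)\big),\qquad p_F(x)=2\sqrt{\ln^+\frac N{1+x}}\,.\tag{16}$$

*The density of states.* Let $\rho_N(E)$ be the mean DOS of $H$, normalized to one. Put

$$f_E(p)=\frac1{1+(E/\gamma)^2e^{p^2/2}}.$$

**Theorem 2.** *As $N\to\infty$ through even values, $\rho_N$ converges at every $E\ne0$, and in $L^1$, to*

$$\rho(E)=\frac1{2\pi^2b}\int_0^\infty f_E(p)\,dp=-\frac{{\rm Li}_{1/2}(-\gamma^2/E^2)}{\sqrt2\,\pi\gamma}.\tag{17}$$

*The empirical eigenvalue distribution converges weakly to $\rho$ almost surely. In the time domain,*

$$\lim_{N\to\infty}\frac1N\langle{\rm Tr}\,e^{iHt}\rangle=\sum_{m=1}^\infty\frac{(-\gamma|t|)^{m-1}}{(m-1)!\,\sqrt m}.\tag{18}$$

*If independent Cauchy site energies of half-width $w$ are added to $H$, the right side of (18) is multiplied by $e^{-w|t|}$.*

*Proof.* Fix $E>0$ and put $x_*=NE/(2\pi b)$. Let $x=x_*+\xi$ and $y=x_*+\eta$ with $\xi,\eta$ bounded. For fixed $p>0$, (12) holds with $\tau=(E/\gamma)e^{p^2/4}$. By (11), $r_\kappa$ is dominated by a multiple of $u'(p)$. Hence

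$$K_\kappa(x,y)=\frac1\pi\int_0^\infty f_E(p)\big[\cos p(x-y)+\cos p(x+y)\big]dp+o(1).$$

The second term tends to zero by the Riemann-Lebesgue lemma. So, uniformly in central $\kappa$ and bounded $\xi,\eta$,

$$K_\kappa(x_*+\xi,x_*+\eta)\to\mathcal K_z(\xi-\eta),\qquad z=\gamma^2/E^2.\tag{19}$$

Since $\rho_N$ is even and $\rho_N(E)=R_1^{(N)}(x_*)/(2\pi b)$, we obtain the pointwise limit (17).

With $s(p)=\gamma e^{-p^2/4}$, this limit can be rewritten as

$$\rho(E)=\int_0^\infty\frac1\pi\,\frac{s(p)}{s(p)^2+E^2}\,du(p).$$

It is a mixture of Cauchy laws, hence a probability density, and Scheffé's lemma gives convergence in $L^1$. Its Fourier transform is $\int e^{-|t|s(p)}du(p)$. Expanding the exponential gives (18).

Changing the independent group of variables $(\varphi_j,(g_{jk})_{k>j})$ changes $H$ by a matrix of rank at most two. The bounded-difference inequality and the Borel-Cantelli lemma give the almost sure statement.

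The last assertion is Lloyd's argument [11]. Every term of the Trotter product contains the site energies $\varepsilon_j$ through a factor $e^{i\sum\varepsilon_jt_j}$, where the $t_j$ have one sign and sum to $t$. The average of this factor is $e^{-w|t|}$. ∎

In the counting of Ref. [7], the term of order $b^{m-1}$ comes from $m$ interacting levels. Equation (18) is thus a complete virial series, convergent at all times. The limiting forms of (17) are

$$\rho(E)\simeq\frac{\gamma}{\sqrt2\,\pi E^2}\quad(|E|\gg\gamma),\qquad\qquad \rho(E)\simeq\frac{2}{\pi^{3/2}\gamma}\sqrt{\ln\frac\gamma{|E|}}\quad(|E|\ll\gamma).\tag{20}$$

*Critical level statistics.* The limit (19) also determines all higher correlations.

**Theorem 3.** *Fix $E>0$ and let $N\to\infty$ through even values. The correlation functions of the points $x_a-NE/(2\pi b)$ converge locally uniformly to the determinants of the MNS kernel (3) with $z=\gamma^2/E^2$. The compressibility of the limit process is*

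$$\chi(E)=\frac{{\rm Li}_{-1/2}(-z)}{{\rm Li}_{1/2}(-z)}=-\frac12\,\frac{d\ln\rho}{d\ln E}\ \in(0,1).\tag{21}$$

*Proof.* The first statement follows from (15) and (19). The ratio of the number variance to the mean in a long interval tends to $1-\int\mathcal K_z^2/\mathcal K_z(0)$. By Plancherel's theorem this equals $\int f_E(1-f_E)\big/\int f_E$. Finally, $E\,\partial_Ef_E=-2f_E(1-f_E)$. ∎

The model (4) at energy $E$ therefore has exactly the level statistics of the MNS model with

$$e^{2\pi b_{\rm MNS}}=1+\frac{4\pi b^2}{E^2}.\tag{22}$$

All values $0<b_{\rm MNS}<\infty$ occur within the spectrum of one matrix.

*The band center.* Equation (22) sends the coupling to infinity as $E\to0$. The finite-$N$ formula lets us follow this down to the scale of the level spacing. Let $x_*=x_*(N)\ge0$ satisfy $x_*=o(N)$, which means that the corresponding energy tends to zero. Put

$$p_*=p_F(x_*),\qquad \xi_a=\frac{p_*}\pi(x_a-x_*),\qquad {\rm s}(\xi)=\frac{\sin\pi\xi}{\pi\xi}.$$

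**Theorem 4.** *As $N\to\infty$ through even values, the correlation functions of the $\xi_a$ converge locally uniformly to the determinants of:*

*(a) the class D kernel ${\rm s}(\xi-\eta)+{\rm s}(\xi+\eta)$ on $[0,\infty)$, if $x_*=0$;*

*(b) the sine kernel ${\rm s}(\xi-\eta)$ on $\mathbb R$, if $x_*=o(N)$ and $x_*\sqrt{\ln N}\to\infty$.*

In particular, the level spacing of $H$ at zero energy is asymptotically $\pi^2b/(N\sqrt{\ln N})$.

*Proof.* We have $p_*\to\infty$. Let $x,y$ be within $O(1/p_*)$ of $x_*$, and fix $0<\epsilon<1/2$. For $\epsilon p_*\le p\le(1-\epsilon)p_*$,

$$\frac{Nu'(p)}{1+y}\ge c\,e^{\epsilon p_*^2/4},\qquad 1-u(p)\ge \frac{c\,u'(p)}{1+p}.$$

So (12) holds with $\tau=0$, uniformly in this range. By (11), the other values of $p$ contribute at most $C(\epsilon p_*+1)$ to $K_\kappa$. Letting $\epsilon\to0$ after $N\to\infty$, we get

$$\frac\pi{p_*}K_\kappa(x,y)=\frac{\sin p_*(x-y)}{p_*(x-y)}+\frac{\sin p_*(x+y)}{p_*(x+y)}+o(1).$$

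In case (b) we have $p_*x_*\to\infty$, and the second term disappears. Now apply (15). ∎

*Extended states.* Let $\psi_a$ be the normalized eigenvector with eigenvalue $x_a$.

**Theorem 5.** *In either case of Theorem 4, for every $R>0$ and every continuous function $\Phi$ on the circle,*

$$\Big\langle\sum_{a:\,|\xi_a|\le R}\Big|\sum_j\Phi(\varphi_j)|\psi_a(j)|^2-\frac1{2\pi}\int_0^{2\pi}\Phi\Big|^2\Big\rangle\to0.\tag{23}$$

*Proof.* We use the representation (9), and now write $\psi_a$ for the eigenvectors of $Y$. Put $\psi_{-a}=\bar\psi_a$ and $U_{ac}=\psi_a^\dagger U\psi_c$. In the original basis, $(U^k)_{aa}$ is the $k$-th Fourier coefficient $\sum_jz_j^k|\psi_a(j)|^2$.

By (16), the number of terms in (23) has bounded moments. By Weierstrass approximation, it suffices to show that $\langle\sum_{|\xi_a|\le R}|(U^k)_{aa}|^2\rangle\to0$ for each $k\ge1$.

**Step 1: reduction to $U$ itself.** For real $\alpha_a$, the matrix

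$$W=\sum_{a>0}e^{i\alpha_a}\big(\psi_a\psi_a^\dagger+\psi_{-a}\psi_{-a}^\dagger\big)$$

is unitary and symmetric, and it commutes with $Y$. Given $Y$, the law of $V$ is therefore invariant under $V\to WV$, which sends $U$ to $WUW$.

Expand $((WUW)^k)_{aa}$ over paths $a,c_1,\dots,c_{k-1},a$, and average its squared modulus over independent uniform $\alpha$'s. Two paths interfere only if they have the same multiset $\{|c_1|,\dots,|c_{k-1}|\}$. At most $2^{k-1}(k-1)!$ paths share a given multiset.

The matrix $\Pi_{cd}=|U_{cd}|^2$ is doubly stochastic, so $(\Pi^k)_{aa}\le\max_c\Pi_{ac}$. The Cauchy-Schwarz inequality then gives

$$\langle|(U^k)_{aa}|^2\mid Y\rangle\le C_k\langle(\Pi^k)_{aa}\mid Y\rangle\le C_k\langle \sqrt{Q_a}\mid Y\rangle,\qquad Q_a=\sum_c|U_{ac}|^4\le1.$$

It remains to prove

$$\Big\langle\sum_{|\xi_a|\le R}Q_a\Big\rangle\to0.\tag{24}$$

**Step 2: mixing two nearby levels barely changes the weight.** For distinct $a,c>0$, let $D_{ac}$ be the derivative along $V\to e^{tA}V$, where $A$ is either of

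$$\psi_a\psi_c^\dagger-\psi_c\psi_a^\dagger,\qquad i(\psi_a\psi_c^\dagger+\psi_c\psi_a^\dagger).$$

Let $h\ge0$ be smooth and compactly supported, with support in $(0,\infty)$ in case (a). Write $h_a=h(\xi_a)$. We claim that

$$\Big\langle\sum_{a\ne c}h_ah_c\,(D_{ac}S)^2\Big\rangle\to0.\tag{25}$$

We have $S(Y,e^{tA}V)=S(Y_t,V)$ with $Y_t=e^{-tA}Ye^{tA}$. At $t=0$, with $\delta=x_a-x_c$,

$$\|Y'\|^2=2\delta^2,\qquad Y''=-2\delta\,(\psi_a\psi_a^\dagger-\psi_c\psi_c^\dagger).$$

Since $S$ is a quadratic form in $Y$, bounded by $\|Y\|^2$,

$$D_{ac}^2S\le4\delta^2+d_YS(Y'').$$

The conditional mean of the last term is minus the derivative of $\ln\mathcal Z$ in the direction $Y''$. As $\mathcal Z$ is an even symmetric function of the spectrum, its derivative in the direction $\psi_a\psi_a^\dagger$ is $\frac12\partial\mathcal Z(x)/\partial x_a$. Integrating by parts on the unitary group, we obtain

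$$\langle(D_{ac}S)^2\mid Y\rangle=\langle D_{ac}^2S\mid Y\rangle\le4\delta^2+\delta\,(\partial_{x_a}-\partial_{x_c})\ln\mathcal Z(x).$$

Multiply by $h_ah_c$, sum, and integrate by parts in the eigenvalues using (10). The derivatives of $\ln\mathcal Z$ are integrable because $\langle S\rangle<\infty$. There are no boundary terms, because of the support of $h$. The left side of (25) is thus at most

$$O(p_*^{-2})-2\langle\mathcal L\rangle,$$

where, with $\xi_*=p_*x_*/\pi$ and $v_a=h_a\sum_dh_d(\xi_a-\xi_d)$,

$$\mathcal L=\frac{{\rm div}(Jv)}J=\sum_a\frac{\partial v_a}{\partial\xi_a}+2\sum_{a\ne c}v_a\Big[\frac1{\xi_a-\xi_c}+\frac1{\xi_a+\xi_c+2\xi_*}\Big].\tag{26}$$

We show that $\langle\mathcal L\rangle\to0$. Take $T$ so large that ${\rm supp}\,h\subset[-T/2,T/2]$, and split (26) according to whether $|\xi_c|\le T$.

In the near part, symmetrize $2v_a/(\xi_a-\xi_c)$ to $(v_a-v_c)/(\xi_a-\xi_c)$. The near part, including the first sum in (26), then consists of bounded functions of at most three points in $[-T,T]$. By Theorem 4, its mean converges to a number $\ell_T$ determined by the limit process. In case (b), the terms containing $\xi_*$ tend to zero.

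In the far part, use $\sum_av_a=0$ and $\xi_c+2\xi_*\ge|\xi_c|$. A point $\xi_c$ contributes at most $C\nu_h^2/\xi_c^2$, where $\nu_h$ is the number of points in ${\rm supp}\,h$. We now use (16). For $x_c\ge x_*/2$ we have $1+p_F(x_c)\le Cp_*$, and these points contribute $O(1/T)$ in mean. Points with $x_c<x_*/2$ occur only in case (b). They satisfy $|\xi_c|\ge\xi_*/2$, and $\int_0^{x_*}(1+p_F)\le Cx_*p_*$, so they contribute $O(1/\xi_*)\to0$. Therefore

$$\limsup_N|\langle\mathcal L\rangle-\ell_T|\le C/T.$$

To estimate $\ell_T$, repeat this calculation for the eigenangles $\theta_a\in(0,\pi)$ of a Haar matrix in $SO(2m)$. Their density is proportional to $J_m=\prod_{a<c}(\cos\theta_a-\cos\theta_c)^2$. They are determinantal with the kernel [15]

$$\frac1\pi\Big(1+2\sum_{l=1}^{m-1}\cos l\theta\cos l\theta'\Big).$$

Rescale by $\xi=m(\theta-\theta_*)/\pi$, with $\theta_*=0$ in case (a) and $\theta_*=\pi/2$ in case (b). The rescaled kernel is uniformly bounded and tends to the corresponding kernel of Theorem 4. Also

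$$\partial_{\theta_a}\ln J_m=\sum_{c\neq a}\Big[\cot\frac{\theta_a-\theta_c}2+\cot\frac{\theta_a+\theta_c}2\Big].$$

So the near part of ${\rm div}(J_mv)/J_m$ has the same limiting mean $\ell_T$, and the far part is again $O(1/T)$ in mean. For this ensemble the total mean is exactly zero, being the integral of a divergence. Hence $|\ell_T|\le C/T$. Letting $T\to\infty$ gives $\langle\mathcal L\rangle\to0$ and proves (25).

**Step 3: averaging over a block of levels.** Let $\Lambda=[1/T,T]$ in case (a) and $\Lambda=[-T,T]$ in case (b), with $T>R$. Put $I=\{a:\xi_a\in\Lambda\}$ and $\nu=|I|$. Let $W\in SU(\nu)$ act on the span of $\{\psi_a\}_{a\in I}$, and trivially on its orthogonal complement. For $a\in I$, let $\bar Q_a$ be the Haar average of $Q_a(WV)$ over $W$. We first show that

$$\bar Q_a\le6/\nu.\tag{27}$$

We may assume $\nu\ge3$. The entries of $WUW^T$ are $w_a^\dagger UW^T\psi_c$, where $w_a=W^\dagger\psi_a$ is a uniform unit vector of the block. We have $W^T\psi_c=\psi_c$ unless $c=-d$ with $d\in I$, in which case $W^T\psi_c=\bar w_d$.

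For a fixed vector $\zeta$ of the block, the mean of $|w_a^\dagger\zeta|^4$ is $2|\zeta|^4/(\nu(\nu+1))$. There are three kinds of terms.

- The terms with $c\notin-I$ total at most $2/\nu$. Indeed, the squared norms of the projections of the $U\psi_c$ on the block are at most one, and they sum to at most $\nu$.
- For $d\ne a$, given $w_d$, the vector $w_a$ is uniform in a space of dimension $\nu-1$. These terms total at most $2/\nu$.
- For $d=a$, bound the fourth power by the square. The mean square is $2\sum_{d,d'\in I}|U_{d,-d'}|^2/(\nu(\nu+1))\le2/\nu$.

This proves (27).

The functions $W\mapsto Q_a(WV)$ are bounded by one. They lie in a translation-invariant space of polynomials in $W,\bar W$ whose dimension depends only on $\nu$. The matrices $A$ of Step 2, with both indices in $I$, generate the Lie algebra of $SU(\nu)$. Hence the sum $\sum D^2$ over the corresponding derivatives is invertible on the mean-zero part of this space.

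We can therefore write $Q_a-\bar Q_a=\sum D^2\Psi$ with $|D\Psi|\le C(\nu)$. Integration by parts gives

$$\big|\langle Q_a-\bar Q_a\mid Y\rangle\big|\le C(\nu)\sum_D\langle|DS|\mid Y\rangle .$$

Choose $h=1$ on $\Lambda$. By (25), the mean of the right side on the event $\nu\le\nu_0$ tends to zero, for each fixed $\nu_0$. Let $\nu_R$ be the number of points with $|\xi_a|\le R$. Then

$$\Big\langle\sum_{|\xi_a|\le R}Q_a\Big\rangle\le\frac CT+\langle\nu_R\mathbf 1_{\nu>\nu_0}\rangle+\langle\nu_R\min\{1,6/\nu\}\rangle+o(1).$$

The first term accounts for the interval $(0,1/T)$ in case (a). Let $N\to\infty$, then $\nu_0\to\infty$, and then $T\to\infty$. In the limit process, the mean of $\nu$ grows linearly in $T$ and its variance is at most its mean. So $\nu\to\infty$ in probability, while $\nu_R$ has bounded moments. This proves (24) and the theorem. ∎

*Comparison with PLBRM and MNS.* The DOS (17) differs strongly from that of the MNS model. It has a power-law tail, and it diverges at zero energy. A divergence at zero energy is the signature of the class D thermal metal [16], and Theorems 4 and 5 establish metallic level statistics and macroscopic equidistribution there. At every fixed $E\ne0$, however, the local statistics coincide with those of MNS. Equation (21) gives an exact relation between the two quantities: the logarithmic flow of the DOS with energy is $-2\chi$.

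The local statistics depend on $b$ and $E$ only through the product $\sigma=\pi\gamma\rho(E)$ of the hopping amplitude and the DOS. Eliminating $z$ between (17) and (21), we find

$$\chi=1-\sigma+\Big(\frac4{\sqrt3}-2\Big)\sigma^2+O(\sigma^3).\tag{28}$$

For the almost diagonal unitary PLBRM of Refs. [7,8], the corresponding parameters are $b=b_{\rm PL}/\sqrt2$ and $\rho(0)\simeq1/\sqrt\pi$. Then $\sigma\simeq\sqrt2\,\pi b_{\rm PL}$, and (28) becomes

$$\chi\simeq1-\sqrt2\,\pi b_{\rm PL}+\Big(\frac8{\sqrt3}-4\Big)(\pi b_{\rm PL})^2 .$$

Both coefficients agree with the virial result for the lattice, Eq. (55) of Ref. [8].

This agreement suggests that the nonequivalence of PLBRM and MNS found in Ref. [7] affects the local statistics only through the DOS. We have not proved this for the lattice. Nor have we determined the fractal dimensions of the eigenvectors of (4) at fixed $E\neq0$.
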